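# A Short Convergence Proof for Modified Newton Methods for Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give an elementary proof of the convergence theorems for the two modified Newton methods of Yamashita and Fukushima, which solve complementarity problems with a continuously differentiable monotone function. The proof rests on an explicit two-sided bound for the slope of the merit function along the search direction. The lower bound shows that every accumulation point of the iterates is a solution, without any use of point-to-set mappings. For the second method, the upper bound shows that unit steps are accepted near a BD-regular solution. If such a solution is an accumulation point, the whole sequence converges to it superlinearly. The rate is quadratic if, in addition, the Jacobian is Lipschitz at that point and the perturbation is at most of the order of the residual. The algorithms are unchanged, no assumption is added, and only calculus and linear algebra are used.

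## 1. Introduction

Let $F:R^n\to R^n$ be continuously differentiable. We consider the nonlinear complementarity problem

$$\text{NCP}(F):\qquad x\ge 0,\quad F(x)\ge 0,\quad x^TF(x)=0,$$

and assume throughout that $F$ is monotone, that is, $(x-y)^T(F(x)-F(y))\ge0$ for all $x,y\in R^n$. The Fischer–Burmeister function [4]

$$\phi(s,t)=\sqrt{s^2+t^2}-s-t$$

vanishes exactly when $s\ge0$, $t\ge0$ and $st=0$. Hence the solutions of NCP($F$) are the zeros of the residual $\Phi$, and of the merit function $\theta$, given by

$$\Phi_i(x)=\phi(x_i,F_i(x)),\quad i=1,\dots,n,\qquad \theta(x)=\tfrac12\|\Phi(x)\|^2 .$$

The equation $\Phi(x)=0$ can be treated by the nonsmooth Newton method of Qi and Sun [8] and Qi [7]. De Luca, Facchinei and Kanzow [2] globalized this method by a line search on $\theta$. However, the Newton matrix can be singular, so their algorithm keeps gradient steps in reserve. Yamashita and Fukushima [11] removed the need for such steps in the monotone case, by perturbing the matrix so that it is nonsingular and yields a descent direction. They proved global convergence of the resulting method, and superlinear or quadratic convergence of a restricted version at a BD-regular solution. Among later works, Jiang [5] analyzed damped Newton and Gauss–Newton methods without a hybrid strategy, Sun [9] gave a regularization Newton method for $P_0$-functions, and Xie and Deng [10] studied modified Newton equations for a one-parameter class of NCP-functions. For the theorems of [11], we know of no proof simpler than the original one.

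The global part of that proof is qualitative. Nonsingularity comes from a lemma on $P_0$-matrices, and strict descent is shown by contradiction with the help of an auxiliary matrix. Since this gives no bound on the descent, two point-to-set mappings must then be shown to be upper semi-continuous, so that one can pass to a limiting direction. The local part takes six lemmas and draws on the theory of semismooth equations.

In this paper, we base the analysis on the inequality

$$\frac{2\theta(x)^2}{\theta(x)+\mu\,(\|x\|^2+\|F(x)\|^2)}\;\le\;-\nabla\theta(x)^Td\;\le\;2\theta(x), \tag{1}$$

where $x$ is any point with $\theta(x)>0$, $d$ is the search direction and $\mu>0$ is the perturbation parameter. Both bounds are independent of the choices made in forming the matrix, so no limit of directions is needed. The proof of (1) starts from a cancellation found in [11, Lemma 3.1]. There, two nonnegative terms are discarded. We keep them and apply the Cauchy–Schwarz inequality, whose weights can be evaluated exactly by an identity for $\phi$. To our knowledge, (1) is new. The standard facts that we also need are credited where they occur, and all of them are proved here.

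Theorem 3.1 below is the global convergence theorem [11, Theorem 3.1], and it contains [11, Theorem 4.1]. Theorem 4.1 below contains the rate results [11, Theorems 4.2 and 4.3]. Result numbers refer to the 1995 manuscript of [11].

Our notation is as follows. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, $F'(x)$ is the Jacobian of $F$, and $D_a$ is the diagonal matrix with diagonal $a$. We put $r_i(x)=\sqrt{x_i^2+F_i(x)^2}$, and omit the argument $x$ when it is fixed.

## 2. Preliminaries

In this section, we describe the unperturbed Newton matrices and record three identities.

**Definition 2.1** *A pair $(a,b)\in R^n\times R^n$ is admissible at $x$ if, for every $i$,*

$$(a_i+1)^2+(b_i+1)^2=1,\qquad r_i(a_i+1)=x_i,\qquad r_i(b_i+1)=F_i(x). \tag{2}$$

*The matrix associated with this pair is $H=D_a+D_bF'(x)$.*

The admissible pairs form the set called $\tilde\Omega(x)$ in [11]. They satisfy $-2\le a_i,b_i\le0$. If $r_i>0$, then $(a_i,b_i)$ is the gradient of $\phi$ at $(x_i,F_i(x))$. In particular, if all $r_i$ are positive, then $\Phi$ is differentiable at $x$ and $\Phi'(x)=H$.

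**Definition 2.2** [7] *A solution $x^*$ is BD-regular with respect to $\Phi$ if every limit of Jacobians $\Phi'(y^j)$, taken along points of differentiability $y^j\to x^*$, is nonsingular.*

**Proposition 2.1** *Let $(a,b)$ be admissible at $x$.*

**(a)** *$\Phi(x)=D_ax+D_bF(x)$.*

**(b)** *$\Phi_i(x)^2=2r_i^2a_ib_i$ for every $i$.*

**(c)** *The function $\theta$ is continuously differentiable, and $\nabla\theta(x)=H^T\Phi(x)$.*

**Proof.** By (2), we have $(a_i+1)x_i+(b_i+1)F_i=r_i$, which is (a). The first equation in (2) can be written as $(1+a_i+b_i)^2=2a_ib_i$, and the other two give $\Phi_i=-r_i(1+a_i+b_i)$. This proves (b).

The function $\phi$ is Lipschitz continuous, vanishes at the origin and is smooth elsewhere. So $\frac12\phi^2$ is continuously differentiable, with gradient $0$ at the origin and $\phi\nabla\phi$ elsewhere. Since $\Phi_i=0$ when $r_i=0$, the chain rule gives (c). □

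Part (a) is Euler's identity for the homogeneous function $\phi$. Part (b) is the classical relation $(r-s-t)^2=2(r-s)(r-t)$ for $r^2=s^2+t^2$. Part (c) is known from [3, 6].

Monotonicity will be used only in the form

$$y^TF'(x)y\ge0\qquad\text{for all }x,y\in R^n, \tag{3}$$

which follows from $y^T(F(x+ty)-F(x))/t\ge0$ by letting $t\downarrow0$.

## 3. Global convergence of the Newton-type algorithm

We first recall the perturbation introduced in [11]. Fix $\varepsilon\in(0,1-\frac{\sqrt2}{2})$ and a continuous nondecreasing function $\sigma:[0,\infty)\to[0,\infty)$ that vanishes at $0$ and only there. Given $x$ and an admissible pair $(a,b)$, put $\mu=\sigma(\theta(x))$ and

$$(\bar a_i,\bar b_i)=\begin{cases}(\mu/b_i,\ 0)&\text{if } a_i>-\varepsilon,\\ (0,\ \mu/a_i)&\text{if } b_i>-\varepsilon,\\ (\tau_i\mu/b_i,\ (1-\tau_i)\mu/a_i)&\text{otherwise,}\end{cases} \tag{4}$$

where $\tau_i\in[0,1]$ is arbitrary. Since $2(1-\varepsilon)^2>1$, the first two cases exclude each other by (2). Hence every denominator in (4) is at most $-\varepsilon$, and

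$$-\mu/\varepsilon\le\bar a_i,\bar b_i\le0,\qquad \bar a_ib_i+a_i\bar b_i=\mu . \tag{5}$$

We shall use no other property of (4). The modified Newton matrix is

$$G=H+D_{\bar a}+D_{\bar b}F'(x). \tag{6}$$

**Proposition 3.1** *If $\theta(x)>0$, then $G$ is nonsingular and $\|G^{-1}\|\le 2/\mu+1/\varepsilon$.*

**Proof.** Put $p=a+\bar a$, $q=b+\bar b$ and $\kappa=2+\mu/\varepsilon$. By (5), we have $p_iq_i\ge\mu>0$ and $|q_i|\le\kappa$, so $p_i/q_i\ge\mu/\kappa^2$. For $y\in R^n$ and $w=F'(x)y$, it follows from (3) that

$$\frac{\|Gy\|^2}{\mu}\ \ge\ \sum_i\frac{(p_iy_i+q_iw_i)^2}{p_iq_i}\ \ge\ \sum_i\frac{p_i}{q_i}y_i^2+2y^Tw\ \ge\ \frac{\mu}{\kappa^2}\|y\|^2 .$$

Thus $\|Gy\|\ge(\mu/\kappa)\|y\|$. □

The first algorithm of [11] can now be stated.

**Algorithm 1.**

**Step 1:** Take $x^0\in R^n$, $\rho\in(0,\frac12)$ and $\beta\in(0,1)$, and put $k=0$.

**Step 2:** Terminate if $\theta(x^k)=0$.

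**Step 3:** Choose any admissible pair at $x^k$, form a matrix $G$ by (4) and (6), and solve $Gd^k=-\Phi(x^k)$.

**Step 4:** Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with

$$\theta(x^k+td^k)-\theta(x^k)\le\rho t\,\nabla\theta(x^k)^Td^k .$$

Put $x^{k+1}=x^k+t_kd^k$, increase $k$ by one and go to Step 2.

The next lemma is the main step of the paper.

**Lemma 3.1** *If $\theta(x)>0$ and $Gd=-\Phi(x)$, then (1) holds.*

**Proof.** Put $w=F'(x)d$, $u=Hd$, $v=(G-H)d$ and $\delta=-\nabla\theta(x)^Td$. By (5),

$$u_iv_i=(a_id_i+b_iw_i)(\bar a_id_i+\bar b_iw_i)=a_i\bar a_id_i^2+b_i\bar b_iw_i^2+\mu d_iw_i .$$

Summing over $i$ and using (3), we get

$$u^Tv\ \ge\ \sum_i\left(a_i\bar a_id_i^2+b_i\bar b_iw_i^2\right)\ \ge\ 0. \tag{7}$$

Since $u+v=-\Phi$, Proposition 2.1 (c) gives $\delta=\|u\|^2+u^Tv$. Therefore $2\theta-\delta=\|v\|^2+u^Tv\ge0$, which is the upper bound.

For the lower bound, (7) gives

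$$\delta\ge\sum_iQ_i,\qquad\text{where}\quad Q_i=u_i^2+a_i\bar a_id_i^2+b_i\bar b_iw_i^2\ge0 .$$

If $\Phi_i\ne0$, then $a_i,b_i<0$ by Proposition 2.1 (b). The Cauchy–Schwarz inequality, (5) and Proposition 2.1 (b) then yield

$$\Phi_i^2=(u_i+\bar a_id_i+\bar b_iw_i)^2\le\Big(1+\frac{\bar a_i}{a_i}+\frac{\bar b_i}{b_i}\Big)Q_i=\Big(1+\frac{\mu}{a_ib_i}\Big)Q_i=\Big(1+\frac{2\mu r_i^2}{\Phi_i^2}\Big)Q_i .$$

Hence $\Phi_i^2\le\sqrt{(\Phi_i^2+2\mu r_i^2)\,Q_i}$, and this also holds when $\Phi_i=0$. Summing over $i$ and applying the Cauchy–Schwarz inequality again, we obtain

$$(2\theta)^2\le\Big(2\theta+2\mu\sum_ir_i^2\Big)\,\delta .$$

Since $\sum_ir_i^2=\|x\|^2+\|F(x)\|^2$, this is the lower bound. □

In particular, $\nabla\theta(x^k)^Td^k<0$, so the stepsize in Step 4 exists and the algorithm is well defined. If it terminates, it has found a solution. From now on we consider infinite sequences of iterates.

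**Theorem 3.1** *Let $F$ be continuously differentiable and monotone, and let $\{x^k\}$ be generated by Algorithm 1. Then every accumulation point of $\{x^k\}$ solves NCP($F$).*

**Proof.** Suppose that a subsequence $\{x^k\}_{k\in K}$ converges to $x^*$ with $\theta(x^*)>0$. Along this subsequence, $\mu$ tends to $\sigma(\theta(x^*))>0$. By Proposition 3.1 and Lemma 3.1, there are constants $C,c>0$ such that

$$\|d^k\|\le C,\qquad \delta_k:=-\nabla\theta(x^k)^Td^k\ge c\qquad(k\in K).$$

The gradient $\nabla\theta$ is uniformly continuous on bounded sets. So, by the mean value theorem, there is a single $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$\theta(x^k+td^k)-\theta(x^k)\le-t\delta_k+(1-\rho)ct\le-\rho t\delta_k\qquad(k\in K).$$

Thus $t_k\ge t$, and $\theta$ decreases by at least $\rho tc$ at each of the infinitely many iterations $k\in K$. This is impossible, because $\{\theta(x^k)\}$ is nonnegative and decreasing. □

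Once the two bounds $C$ and $c$ are available, this is the usual argument for the Armijo rule; see, e.g., [1].

## 4. Obtaining superlinear convergence

The second algorithm of [11] restricts the admissible pair by a rule due to De Luca et al. [2]. At a point $x$, choose $z\in R^n$ such that $z_i\ne0$ whenever $r_i(x)=0$, and for these indices set

$$(a_i+1,\ b_i+1)=\frac{\big(z_i,\ (F'(x)z)_i\big)}{\sqrt{z_i^2+(F'(x)z)_i^2}}. \tag{8}$$

The other components are determined by (2).

**Algorithm 2.** Proceed as in Algorithm 1, with the pair in Step 3 chosen by (8).

Theorem 3.1 applies to this special case. To find the rate of convergence, we study one step from a point $x$ near a solution $x^*$. Write $e=x-x^*$ and

$$E(x)=F(x)-F(x^*)-F'(x)e=\int_0^1\big(F'(x^*+te)-F'(x)\big)e\,dt . \tag{9}$$

In this section, $O(\cdot)$ and $o(\cdot)$ terms involving $x$ refer to $x\to x^*$ and are uniform over the choices made in forming $G$. We have $\|E(x)\|=o(\|e\|)$ and $\mu\to0$. Also $\|G-H\|=O(\mu)$ by (5) and (6).

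The first lemma combines the arguments of [7, Lemma 2.6] and [2, Theorem 7.1].

**Lemma 4.1** *If $x^*$ is a BD-regular solution, then there is $c>0$ such that $\|Gy\|\ge c\|y\|$ for all $y\in R^n$, all $x$ near $x^*$ and all matrices $G$ allowed at $x$ in Algorithm 2.*

**Proof.** Let $S$ be the set of points at which all $r_i$ are positive. There are $c>0$ and an open neighborhood $U$ of $x^*$ such that $\|\Phi'(x)y\|\ge2c\|y\|$ for all $x\in U\cap S$ and all $y$. Otherwise these Jacobians, which are bounded near $x^*$, would have a singular limit along some sequence tending to $x^*$.

Now let $x\in U$ be arbitrary, and let $z$ be as in (8). If $r_i(x)=0$, then

$$(x_i+tz_i,\ F_i(x+tz))/t\ \to\ (z_i,\ (F'(x)z)_i)\ne0\qquad(t\downarrow0).$$

Hence $x+tz\in U\cap S$ for small $t>0$, and $\Phi'(x+tz)\to H$ by (2) and (8). It follows that $\|Hy\|\ge2c\|y\|$. Finally, $\|G-H\|\le c$ for $x$ near $x^*$. □

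The second lemma is a direct check of the known semismoothness estimate for $\Phi$ (see [2, 3]), in the only form that we need.

**Lemma 4.2** *If $x^*$ is a solution, then $\|\Phi(x)-Ge\|=O\big(\|e\|^2+\|E(x)\|+\mu\|e\|\big)$.*

**Proof.** By Proposition 2.1 (a),

$$\Phi(x)-Ge=D_ax^*+D_bF(x^*)+D_bE(x)-(G-H)e .$$

It suffices to show that the first two terms are $O(\|e\|^2)$. If $x_i^*\neq0$, then $x_i^*>0$ and $F_i(x^*)=0$, so

$$a_i=-\frac{F_i(x)^2}{r_i(r_i+x_i)}=O(\|e\|^2),$$

because the denominator tends to $2(x_i^*)^2$. In the same way, if $F_i(x^*)\ne0$, then $F_i(x^*)>0$ and $x_i^*=0$, so $b_i=-x_i^2/\big(r_i(r_i+F_i(x))\big)=O(\|e\|^2)$. □

Convergence of the whole sequence, acceptance of the unit step and the rates now follow together.

**Theorem 4.1** *Let $F$ be continuously differentiable and monotone. Suppose that a sequence $\{x^k\}$ generated by Algorithm 2 has an accumulation point $x^*$ that is BD-regular with respect to $\Phi$.*

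**(a)** *We have $t_k=1$ for all large $k$, the whole sequence converges to $x^*$, and $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$.*

**(b)** *If also $\|F'(x)-F'(x^*)\|=O(\|x-x^*\|)$ as $x\to x^*$, and $\sigma(s)=O(\sqrt s)$ as $s\downarrow0$, then $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2)$.*

**Proof.** The point $x^*$ is a solution by Theorem 3.1. Let $d$ be a direction of Algorithm 2 at a point $x$ near $x^*$ with $\theta(x)>0$. Since $G(e+d)=Ge-\Phi(x)$, Lemmas 4.1 and 4.2 give

$$\|e+d\|=O\big(\|e\|^2+\|E(x)\|+\mu\|e\|\big)=o(\|e\|). \tag{10}$$

So there is a ball $B$ centered at $x^*$ on which $\|e+d\|\le\frac12\|e\|$, and on which therefore

$$\|\Phi(x)\|=\|Gd\|\ge c\|d\|\ge\tfrac c2\|e\| .$$

On the other hand, $\Phi$ is locally Lipschitz, so $\|\Phi(x+d)\|=O(\|e+d\|)=o(\|e\|)$. Hence $\theta(x+d)=o(\theta(x))$. Since $2\rho<1$, we can shrink $B$ so that

$$\theta(x+d)-\theta(x)\le-2\rho\,\theta(x)\le\rho\,\nabla\theta(x)^Td,$$

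where the second inequality is the upper bound in (1). Thus an iteration that starts in $B$ takes the unit step and at least halves the distance to $x^*$. Some iterate lies in $B$, so all later ones do, and $x^k\to x^*$. Now (10) proves (a).

Under the assumptions of (b), we have $\|E(x)\|=O(\|e\|^2)$ by (9), and $\mu=O(\|\Phi(x)\|)=O(\|e\|)$. So (10) gives $\|e+d\|=O(\|e\|^2)$. □

The condition on $F'$ in (b) holds whenever $F$ is twice differentiable at $x^*$. It is therefore implied by the assumption of a Lipschitz continuous Hessian made in [11, Theorem 4.3].

## 5. Concluding remark

We have derived the global, superlinear and quadratic convergence theorems of [11] with the help of (1). Since the algorithms are the same, we refer to [11] for numerical results.

Because (1) is explicit, it also gives a rate without any regularity of the solutions, a case for which [11] proves none. *If $F'$ is locally Lipschitz, $\liminf_{s\downarrow0}\sigma(s)/s>0$, and the sequence generated by Algorithm 1 is bounded, then $\theta(x^k)=O(k^{-1/2})$.* The condition on $\sigma$ holds for the choice $\sigma(s)=0.1\min\{1,s\}$ used in the experiments of [11].

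To prove this, write $\theta_k=\theta(x^k)$, $\mu_k=\sigma(\theta_k)$ and $\delta_k=-\nabla\theta(x^k)^Td^k$. The gradient of $\phi^2$ is positively homogeneous of degree one and smooth away from the origin, hence Lipschitz. So $\nabla\theta$ has a Lipschitz constant $L\ge\sup_k\|\nabla\theta(x^k)\|$ on a ball containing all points within distance $1$ of the iterates. If $0<t\le\delta_k/(L\|d^k\|^2)$, then $t\|d^k\|\le1$ and

$$\theta(x^k+td^k)-\theta_k\le-t\delta_k+\tfrac12Lt^2\|d^k\|^2\le-\rho t\delta_k .$$

Thus $t_k\ge\min\{1,\ \beta\delta_k/(L\|d^k\|^2)\}$. Since $\theta_k=O(\mu_k)$ and $\mu_k$ is bounded, (1) and Proposition 3.1 give $\delta_k\ge c_1\theta_k^2/\mu_k$ and $\|d^k\|^2\le c_2\theta_k/\mu_k^2$ with constants $c_1,c_2>0$. Therefore, for some $c_3>0$,

$$\theta_k-\theta_{k+1}\ \ge\ \rho t_k\delta_k\ \ge\ \rho\min\Big\{\frac{c_1\theta_k^2}{\mu_k},\ \frac{\beta c_1^2\theta_k^3}{Lc_2}\Big\}\ \ge\ c_3\theta_k^3 .$$

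The convexity of $s\mapsto s^{-2}$ now gives $\theta_{k+1}^{-2}\ge\theta_k^{-2}+2c_3$, and so $\theta_k\le(2c_3k)^{-1/2}$ for $k\ge1$.
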